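# $L_q$ Regularization: A Finiteness Theory of Stationary Points and an Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Algorithms for $L_q$ regularization, $0<q<1$, are in general only guaranteed to find stationary points. The local minimizers are known to be finite in number, but the argument does not reach the other stationary points. We ask whether the stationary points can form a continuum, and show that the answer depends on the arithmetic of $q$. For irrational $q$, they are finite in number for every polynomial loss. For rational $q$, they are finite in number for every convex quadratic loss, yet there is a strongly convex quartic loss for which the global minimizers form a closed curve. In particular, $L_q$-regularized least squares has finitely many stationary points for every $q$ and all data, with no rank or genericity assumption. The theory also covers logistic and Poisson losses and penalties of total variation type. For $L_{1/2}$ regularization in $N$ variables there are at most $7^N$ stationary points, and their maximal number grows exponentially faster than the $3^N$ of the orthogonal design. As an application, bounded runs of the *half* thresholding algorithm converge under errors that vanish arbitrarily slowly.**

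***Index Terms*— Functional transcendence, half thresholding, $L_q$ regularization, sparsity, stationary points.**

## I. Introduction

A widely used model for recovering a sparse vector $x\in\mathbb R^N$ from an observation $y\approx Ax$ is the $L_q$ regularization [1], [2], which minimizes

$$C_\lambda(x)=\|y-Ax\|^2+\lambda\|x\|_q^q \tag{1}$$

where $0<q<1$, $\lambda>0$, and $\|x\|_q^q=\sum_i|x_i|^q$. In imaging the penalty is applied to differences of $x$ [3], and in statistics other losses replace the squared error. These variants have the common form

$$F(x)=f(x)+\lambda\|Dx\|_q^q \tag{2}$$

with a loss $f$ and a real matrix $D$.

For $q=1/2$, Xu, Chang, Xu, and Zhang [1] introduced the *half* algorithm, which seeks a solution of

$$x=H_{\lambda\mu,1/2}(B_\mu(x)),\qquad B_\mu(x)=x+\mu A^T(y-Ax). \tag{3}$$

Here $H_{\lambda\mu,q}(z)$ denotes a minimizer of $\|x-z\|^2+\lambda\mu\|x\|_q^q$ over $x$. Their convergence proof [1, Th. 3, Step 2] asserts that (3) has finitely many solutions, on the ground that each nonzero component of a solution is uniquely determined. That reason fails already for $N=1$. With $A=1$, $y=2$, $\lambda=4$, and $\mu=1/10$, both $x=1$ and $x=(3-\sqrt5)/2$ solve (3). The convergence of the algorithm is not in doubt, since it follows from the Kurdyka–Łojasiewicz (KL) inequality [4] (see also [5]). The KL method, however, says nothing about finiteness. This leaves a basic question: *for which indices $q$ and which losses can the stationary points form a continuum?*

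The closest result we know concerns local minimizers. Chen, Xu, and Ye [6] stated that (1) has finitely many, and Hu, Li, Meng, and Yang [7] gave a complete proof. It uses the convexity of the region of an orthant in which the Hessian is positive definite, so it does not apply to saddle points. Sard's theorem does apply to them, but only for generic data. Woodworth and Chartrand [8] also argue convergence by excluding a continuum of stationary points, for the different penalty induced by $p$-shrinkage. The minimizers of $L_0$ regularization are described in [9].

The main contribution of this paper is the following answer, stated here for $D=I$. "Finite" means that the stationary set is finite for all data.

| Loss $f$ | Rational $q$ | Irrational $q$ |
|---|---|---|
| Least squares | finite (Theorem 1) | finite (Theorem 2) |
| Logistic or Poisson | finite (Theorem 3) | finite (Theorem 3) |
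| Convex polynomial | can be a continuum, already in degree 4 (Theorem 5) | finite, even without convexity (Theorem 2) |

Thus the assertion of [1] is true, for every $q$, although its analogue for convex quartic losses is false at $q=1/2$.

Our methods have precedents in other problems. Enciso and Peralta-Salas [10] proved that point charges of one sign have finitely many equilibria by excluding poles on a complex curve and then applying Bézout's theorem. Section II-B follows that plan, with a different mechanism for excluding the poles. Wang [11], Améndola and Rodriguez [12], and Okuno [13] applied Ax's transcendence theorem [14] to the critical points of Gaussian mixtures, where a comparison of transcendence degrees gives the contradiction. Section II-C combines the lemmas behind Ax's theorem with two further ingredients, the symmetry of the Hessian and the passage from $q$ to a Galois conjugate.

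Section II develops the finiteness theory, and Section III counts the stationary points for $q=1/2$. Section IV constructs the quartic example. Section V applies the theory to the perturbed *half* algorithm, and Section VI concludes.

## II. Finiteness Theory

### A. Notion and Notation

We write $p=1-q$ and $c=\lambda q$, and denote the rows of $D$ by $d_i^T$. Powers and quotients of vectors are taken componentwise. By a *logistic* or *Poisson loss* we mean $f(x)=\sum_j\psi((Ax)_j)-b^Tx$ with $\psi(\eta)=\log(1+e^\eta)$ or $\psi(\eta)=e^\eta$, respectively.

*Definition 1:* Let $S=\operatorname{supp}(Dx)$ and $E_S=\{z: d_i^Tz=0\text{ for }i\notin S\}$. The point $x$ is *stationary* if it is a critical point of the restriction of $F$ to $E_S$, which is smooth near $x$. The set of stationary points is denoted by $\Upsilon$.

Every local minimizer of (2) is stationary. Every solution of (3) is stationary for (1) with $q=1/2$, by the first-order condition for the minimization defining $H_{\lambda\mu,1/2}$.

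There are finitely many sign patterns of $Dx$, so we treat them one at a time. Given a pattern, we restrict $f$ and $D$ to $E_S$, delete the rows outside $S$, and change the signs of the remaining $k=|S|$ rows so that $Dx>0$. Each class of losses considered here is preserved by this reduction. In linear coordinates on $E_S$, stationarity becomes

$$v=Dx>0,\qquad w=v^{-p},\qquad \nabla f(x)+cD^Tw=0. \tag{4}$$

*Lemma 1:* Let $f$ be a polynomial, logistic, or Poisson loss. If $D\Upsilon$ is infinite, then for some sign pattern (4) has a real analytic arc of solutions $x(t)$, defined near $t=0$, with $v'(0)\ne0$.

*Proof:* The solution set of (4) is definable in the real exponential field. By analytic cell decomposition [15], every such set is a finite union of connected analytic submanifolds. For some pattern, $D$ is nonconstant on one of them, so its differential is nonzero somewhere on it. ∎

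### B. Rational Index: Absence of Poles

*Theorem 1:* Let $q=n/m$ with integers $0<n<m$, and let $f$ be a convex polynomial of degree at most two. Then $D\Upsilon$ is finite. If $D=I$, then

$$|\Upsilon|\le(4m-2n+1)^N. \tag{5}$$

*Proof:* Fix a sign pattern, write $\nabla f(x)=Gx-b$ with $G\succeq0$, and put $a=m-n$. With $u=v^{1/m}$, every solution of (4) gives a point of the complex algebraic variety

$$Z=\{(x,u):\ \text{all }u_i\ne0,\ \ Dx=u^m,\ \ Gx-b+cD^Tu^{-a}=0\}.$$

We claim that $Gx$ is constant on every irreducible curve in $Z$. The functions $x$, $v=u^m$, and $w=u^{-a}$ are meromorphic on the compact Riemann surface associated with the curve. Take any point of that surface, a local coordinate $\tau$ centered there, and an integer $s\ge1$. Let $\hat x,\hat v,\hat w$ be the coefficients of $\tau^{-s}$ in the Laurent expansions. Then

$$\hat v=D\hat x,\qquad G\hat x+cD^T\hat w=0.$$

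The functions $u_i^m$ and $u_i^{-a}$ cannot both have a pole at the same point. So for each $i$, either $\hat v_i=0$ or $\hat w_i=0$. Since $D$ is real,

$$\overline{\hat x}^{\,T}G\hat x=-c\sum_i\overline{\hat v_i}\,\hat w_i=0,$$

and $G\succeq0$ gives $G\hat x=0$. Hence $Gx$ has no poles and is constant, as claimed.

Any two points of an irreducible variety lie on an irreducible curve in it. Therefore $Gx$ takes finitely many values on $Z$. If two solutions $x,\tilde x$ of (4) satisfy $Gx=G\tilde x$, then $D^T(w-\tilde w)=0$, and so

$$\sum_i(v_i-\tilde v_i)(v_i^{-p}-\tilde v_i^{-p})=0.$$

Each term is negative unless $v_i=\tilde v_i$. Thus $Dx=D\tilde x$, and $D\Upsilon$ is finite.

If $D=I$, then $Gx$ determines $u^{-a}$, so $Z$ itself is finite. It is in bijection with the solution set in $\mathbb C^k$ of the equations $u_i^a(Gu^m-b)_i+c=0$. Bézout's theorem gives $|Z|\le(m+a)^k$. Summing over the $\binom Nk2^k$ sign patterns with $k$ nonzero entries, and then over $k$, gives (5). ∎

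### C. Irrational Index: A Conjugation Argument

For irrational $q$, system (4) is not algebraic. Let $K$ be the field of germs of complex meromorphic functions at $t=0$. Let $\mathcal D$ be the $K$-vector space of all $\mathbb C$-linear derivations $\partial:K\to K$, with no continuity required. It contains $\partial_0=d/dt$, which we also denote by a prime. We call a map

$$\omega(\partial)=\sum_j\gamma_j\frac{\partial g_j}{g_j}-\partial h,\qquad \gamma_j\in\mathbb C,\ \ g_j\in K\setminus\{0\},\ \ h\in K \tag{6}$$

a *logarithmic form*. The next lemma is due to Ax [14].

*Lemma 2:*

1) If logarithmic forms $\omega_1,\dots,\omega_r$ vanish at $\partial_0$, then the $K$-subspace $\{(\omega_1(\partial),\dots,\omega_r(\partial)):\partial\in\mathcal D\}$ of $K^r$ has a basis of constant vectors.

2) If (6) vanishes on all of $\mathcal D$, then $h\in\mathbb C$, and $(\gamma_j)$ is a complex linear combination of integer vectors $(n_j)$ with $\prod_jg_j^{n_j}\in\mathbb C$.

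*Proof:* 1) Direct differentiation shows that $\omega(\partial)'=\partial(\omega(\partial_0))+\omega([\partial_0,\partial])$ for every logarithmic form. The subspace is therefore closed under differentiation. Take its basis in reduced echelon form. The derivative of a basis vector lies in the subspace and vanishes in all pivot positions, so it is zero.

2) We use the following result ([14]; [16, Prop. 4]). If the $\gamma_j$ are linearly independent over $\mathbb Q$ and $\sum_j\gamma_j\,dg_j/g_j=dh$ in the space $\Omega_{K/\mathbb C}$ of Kähler differentials, then $h$ and all $g_j$ are constants. Since $\mathcal D$ is the dual of $\Omega_{K/\mathbb C}$, this identity is equivalent to the vanishing of (6) on $\mathcal D$. In general, write $(\gamma_j)$ as a combination of integer vectors with $\mathbb Q$-linearly independent coefficients, and apply the result to the corresponding products of the $g_j$. ∎

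*Theorem 2:* If $q$ is irrational and $f$ is any real polynomial, then $D\Upsilon$ is finite.

*Proof:* Suppose not, and take an arc as in Lemma 1. The components of $x,v,w$ belong to $K$. Put $e_i=v_iw_i=v_i^q$ and

$$\omega_i(\partial)=\frac{\partial w_i}{w_i}+p\,\frac{\partial v_i}{v_i},\qquad i=1,\dots,k. \tag{7}$$

These forms vanish at $\partial_0$. By Lemma 2, the image of $(\omega_1,\dots,\omega_k)$ is the $K$-span $K\mathcal N$ of a subspace $\mathcal N\subset\mathbb C^k$.

*Step 1:* We find quantities that are conserved along the arc. Applying $\partial\in\mathcal D$ to (4) gives $\nabla^2f(x)\,\partial x+cD^T\partial w=0$. The same holds for $\partial_0$. Since the Hessian is symmetric,

$$c\sum_iv_i'\,\partial w_i=-x'^T\nabla^2f(x)\,\partial x=c\sum_iw_i'\,\partial v_i.$$

From $w_i'=-pw_iv_i'/v_i$ and $e_i'=qv_i'w_i$ we get

$$q\,(v_i'\,\partial w_i-w_i'\,\partial v_i)=e_i'\,\omega_i(\partial). \tag{8}$$

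Hence $\sum_ie_i'\omega_i(\partial)=0$ for every $\partial$. In particular,

$$\sum_i\nu_ie_i\ \text{ is constant for every }\nu\in\mathcal N. \tag{9}$$

*Step 2:* We describe $\mathcal N$ through a rational subspace. Let

$$T=\{(\partial v/v,\ \partial w/w):\partial\in\mathcal D\}\subset K^{2k}.$$

Let $\mathcal T\subset\mathbb C^{2k}$ be the common kernel of all linear forms with constant coefficients that vanish on $T$. It is the smallest subspace with $T\subset K\mathcal T$. By part 2) of Lemma 2, it is defined by equations with integer coefficients.

For $\rho\in\mathbb C$, put $\pi_\rho(\alpha,\beta)=\beta+\rho\alpha$. Then $\pi_p(T)=K\mathcal N$. The minimality of $\mathcal T$ gives $\pi_p(\mathcal T)\subset\mathcal N$, and $T\subset K\mathcal T$ gives the reverse inclusion. So $\mathcal N=\pi_p(\mathcal T)$. As $p$ is real, $\mathcal N$ is stable under complex conjugation. Moreover, $\partial_0$ yields a nonzero element of $T\cap\ker\pi_p$, so

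$$\dim_KT>\dim_{\mathbb C}\pi_p(\mathcal T). \tag{10}$$

*Step 3:* We replace $p$ by a conjugate. Since $p$ is irrational, some field automorphism of $\mathbb C$ sends it to a number $\rho\ne p$, and necessarily $\rho\ne1$. This automorphism preserves $\mathcal T$, so $\dim\pi_\rho(\mathcal T)=\dim\pi_p(\mathcal T)$. By (10), $\pi_\rho$ is not injective on $T$. Thus there is $\partial\in\mathcal D$ with

$$\alpha:=\partial v/v\ne0,\qquad \partial w/w=-\rho\alpha.$$

After multiplying $\partial$ by a power of $t$, we may assume that $\alpha$ is holomorphic and $\alpha(0)\ne0$. Then $(\alpha(0),-\rho\alpha(0))\in\mathcal T$, so $(p-\rho)\alpha(0)\in\mathcal N$. Hence $\nu=\overline{\alpha(0)}$ lies in $\mathcal N$. Applying $\partial$ to the constant in (9) gives

$$0=\sum_i\nu_i\,\partial e_i=(1-\rho)\sum_i\nu_ie_i\alpha_i.$$

At $t=0$ this says $\sum_ie_i(0)|\alpha_i(0)|^2=0$, which is impossible because every $e_i(0)$ is positive. ∎

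### D. Least Squares, Logistic, and Poisson Losses

*Corollary 1:* For every $q\in(0,1)$ and all $A,D,y,\lambda$ with $\ker A\cap\ker D=\{0\}$, the function $\|y-Ax\|^2+\lambda\|Dx\|_q^q$ has finitely many stationary points. In particular, this always holds for (1).

*Proof:* By Theorems 1 and 2, $D\Upsilon$ is finite. Let $x,\tilde x\in\Upsilon$ satisfy $Dx=D\tilde x$. Then $z=x-\tilde x\in\ker D\subset E_S$. Subtracting the two stationarity conditions in the direction $z$ gives $\|Az\|^2=0$, so $z=0$. ∎

The kernel condition is necessary, since the objective is invariant under translations by $\ker A\cap\ker D$.

*Theorem 3:* If $f$ is a logistic or Poisson loss, then $D\Upsilon$ is finite for every $q\in(0,1)$.

*Proof:* Otherwise take an arc as in Lemma 1, and put $\eta=Ax$, $g_j=e^{\eta_j}$, and $s_j=\psi'(\eta_j)$. Then $A^Ts-b+cD^Tw=0$. Since $s_j$ is a rational function of $g_j$, we have $\partial s_j=\psi''(\eta_j)\,\partial g_j/g_j$ for all $\partial\in\mathcal D$.

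Apply $\partial$ to the equation and multiply by $x'^T$. Then subtract $(\partial x)^T$ times the $t$-derivative of the equation. By (8),

$$\sum_js_j'\,\vartheta_j(\partial)+\lambda\sum_ie_i'\,\omega_i(\partial)=0,\qquad \vartheta_j(\partial)=\frac{\partial g_j}{g_j}-\partial\eta_j.$$

All the forms $\vartheta_j,\omega_i$ vanish at $\partial_0$. By part 1) of Lemma 2, the space of $K$-linear relations among them is spanned by constant relations $(\gamma,\tilde\gamma)$. By part 2), each of these makes $\sum_j\gamma_j\eta_j$ constant, so $\sum_j\gamma_j\eta_j'=0$. Since $(s',\lambda e')$ is a relation,

$$0=\sum_js_j'\eta_j'=\sum_j\psi''(\eta_j)(\eta_j')^2.$$

Thus $\eta'=0$, and so $D^Tw'=0$. This gives $0=\sum_iv_i'w_i'=-p\sum_iv_i^{-p-1}(v_i')^2$, contradicting $v'(0)\ne0$. ∎

## III. Number of Stationary Points of $L_{1/2}$ Regularization

Let $s_N$ be the largest number of stationary points of (1) with $q=1/2$ in $N$ variables, over all $A$, $y$, and $\lambda$. A scalar problem has at most three, so an orthogonal design gives at most $3^N$. Correlations between the columns can create exponentially more.

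*Theorem 4:* We have $3^N\le s_N\le7^N$. The limit of $s_N^{1/N}$ exists and is strictly larger than $3$.

*Proof:* The upper bound is (5). By scaling $A$ and $y$, we may take $\lambda=4$. For $z\ge2$, the equation $x+x^{-1/2}=z$ has two positive roots $\varphi_-(z)<\varphi_+(z)$. Put $\varphi_0=0$. The choice $A=I$, $y=(2,\dots,2)^T$ then gives $3^N$ stationary points.

Block diagonal designs show that $s_{N+N'}\ge s_Ns_{N'}$. By Fekete's lemma, $s_N^{1/N}$ converges to its supremum. It remains to find one $N$ with $s_N>3^N$.

*Step 1:* We construct a scalar equation with three roots. The roots of $u^3-zu+1$ are $\sqrt{\varphi_\pm(z)}$ and $-\xi$, where $\xi>0$ and $z=\xi^2-1/\xi$. Their squares add up to $2z$, so

$$g(z):=z+\tfrac13\big(\varphi_-(z)+\varphi_+(z)\big)=\tfrac13(5z-\xi^2).$$

The derivative $d(\xi^2)/dz=(1+\tfrac12\xi^{-3})^{-1}$ is less than $1$ and strictly increasing. Hence $g$ is strictly concave and tends to infinity.

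Let $\delta=(g(4)-g(2))/2>0$, and for $R>0$ put

$$\beta=\delta R^3/2,\qquad \Psi(z)=g(z)+\beta(z+R)^{-2}.$$

On $[2,4]$ we have $\Psi(z)=g(z)-\delta z+\delta R/2+O(1/R)$. The function $g(z)-\delta z$ has equal values at $2$ and $4$, and a larger value at $3$. So we can fix a large $R$, a level $Y$, and a point $z_1>4$ such that

$$g(2)<\Psi(2)<Y<\Psi(3),\qquad \Psi(4)<Y<g(z_1)<\Psi(z_1). \tag{11}$$

*Step 2:* We realize this equation by a design in the variables $x_0,\dots,x_k$. With $\gamma=1/(\beta k^{3/2})$, let

$$\|y-Ax\|^2=\sum_{i=1}^k(x_i+R)^2+r^2,\qquad r=\sqrt k\,(Y+R)-\frac1{\sqrt k}\sum_{i=1}^kx_i-\gamma x_0.$$

Put $z=r/\sqrt k-R$. A nonnegative $x$ is stationary exactly when $x_i+x_i^{-1/2}=z$ for each nonzero $x_i$ with $i\ge1$, and either $x_0=0$ or $x_0^{-1/2}=\gamma r$.

For $\sigma\in\{0,-,+\}^k$, let $g_\sigma(z)=z+k^{-1}\sum_i\varphi_{\sigma_i}(z)$ and set $x_i=\varphi_{\sigma_i}(z)$. Every root $z\ge2$ of $g_\sigma(z)=Y$ gives a stationary point with $x_0=0$. Every root $z\ge2$ of $g_\sigma(z)+\beta(z+R)^{-2}=Y$ gives one with $x_0=1/(\gamma^2k(z+R)^2)$. These points are distinct, because $x$ determines $z$ and then $\sigma$.

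By the law of large numbers, (11) remains true with $g_\sigma$ in place of $g$ for all but $o(3^k)$ patterns $\sigma$. For each such pattern the first equation has a root and the second has at least three. Therefore $s_{k+1}\ge(4-o(1))3^k>3^{k+1}$ for large $k$. ∎

## IV. A Continuum of Solutions

We now show that Theorem 2 fails for every rational index, and that Theorem 1 fails in the next degree available to a convex polynomial.

*Theorem 5:* Let $q=n/m$ with integers $0<n<m$, and let $N=2m(2m+1)$. There is a strongly convex polynomial $f$ of degree four on $\mathbb R^N$ such that the set of global minimizers of $f(x)+\|x\|_q^q$ is a simple closed curve.

For $q=1/2$, the example has $20$ variables. We first choose a curve along which the penalty agrees with a cubic polynomial to first order. We then cancel that cubic inside a convex quartic.

### A. The Curve

Let $J=2m+1$ and $k=mJ$, so that $N=J(J-1)=2k$. For $0<\varepsilon<1$ and $j=1,\dots,J$, put

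$$\theta_j=2\pi j/J,\qquad u_j(t)=1+\varepsilon\cos(t-\theta_j),\qquad Q=\prod_ju_j^m.$$

Index the coordinates of $\mathbb R^N$ by ordered pairs $(j,l)$ with $j\ne l$. Let $\Gamma$ be the closed curve in the positive orthant given by

$$x_{jl}(t)=\big(u_j(t)/u_l(t)\big)^m.$$

Let $\mathcal P_r$ be the space of real trigonometric polynomials of degree at most $r$. The space $V=\mathcal P_k/Q$ has dimension $N+1$.

*Lemma 3:* Restriction to $\Gamma$ is an isomorphism from the affine functions on $\mathbb R^N$ onto $V$. Moreover, $(u_j/u_l)^s\in V$ for all integers $|s|\le m$.

*Proof:* The space $V_l=\mathcal P_m/u_l^m$ lies in $V$ and contains $(u_j/u_l)^s$ for $0\le s\le m$. Exchanging $j$ and $l$ covers negative $s$.

The Fourier coefficients of $(1+\varepsilon\cos t)^m$ of orders $-m,\dots,m$ are all positive, so its $J$ translates $u_j^m$ span $\mathcal P_m$. Hence $V_l$ is spanned by $1$ and the functions $x_{jl}(t)$, $j\ne l$.

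As rational functions of $e^{\mathrm it}$ on the Riemann sphere, the elements of $V_l$ have poles only at the two zeros of $u_l$. These zeros have argument $\theta_l+\pi$, so they differ for different $l$. The spaces $V_l$ are therefore independent modulo constants, and their sum has dimension $1+2mJ=N+1$. ∎

Call two functions *tangent along* $\Gamma$ if their values and gradients agree at every point of $\Gamma$.

*Lemma 4:* Some polynomial of degree at most three is tangent to $\|x\|_q^q$ along $\Gamma$.

*Proof:* It suffices to treat one term $x_{jl}^q$. Put $v=u_j/u_l$. For $|s|\le m$, let $L_s$ be the affine function that equals $v^s$ on $\Gamma$, so that $L_m=x_{jl}$. The quadratics $R_s=L_1L_s-L_{s+1}$, $1\le s<m$, vanish on $\Gamma$. A telescoping sum gives, on $\Gamma$,

$$\sum_{s=1}^{r-1}v^{-s-1}\nabla R_s=rv^{-1}\nabla L_1-v^{-r}\nabla L_r,\qquad 1\le r\le m.$$

Using this with $r=n$ and $r=m$, we see that the cubic

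$$L_n+\sum_{s=1}^{n-1}L_{n-s-1}R_s-q\sum_{s=1}^{m-1}L_{n-s-1}R_s$$

has value $v^n$ and gradient $qv^{n-m}\nabla L_m$ on $\Gamma$. These are the value and gradient of $x_{jl}^q$. ∎

### B. The Loss

For $(h,\zeta)\in\mathbb R\times\mathbb C^k$ and positive weights $\beta_r,\delta_r$, define the quartic form

$$W(h,\zeta)=\sum_{r=1}^k\beta_r\big(|\zeta_1|^2+\dots+|\zeta_r|^2-rh^2\big)^2+\sum_{r=2}^k\delta_r|h\zeta_r-\zeta_1\zeta_{r-1}|^2.$$

It vanishes on the real multiples of $\gamma(t)=(1,e^{\mathrm it},\dots,e^{\mathrm ikt})$. We identify $\mathbb C^k$ with $\mathbb R^N$. The following lemma is proved in the Appendix.

*Lemma 5:* For every $\kappa>0$, the weights can be chosen so that, for some $c_0>0$ and all $\zeta$,

$$\nabla^2\big(\kappa|\zeta_1|^2+W(1,\zeta)\big)\succeq c_0(1+\|\zeta\|^2)I. \tag{12}$$

*Proof of Theorem 5:* We let $\varepsilon\to0$. All constants below are independent of $\varepsilon$.

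*Step 1:* We change coordinates so that $\Gamma$ has a nondegenerate limit. By Lemma 3, there are affine functions $h$ and $\zeta_r$ of $x$, the latter complex valued, that restrict to $1/Q$ and $e^{\mathrm irt}/Q$ on $\Gamma$. If $P=P_0+\operatorname{Re}\sum_rP_re^{\mathrm irt}\in\mathcal P_k$, then the affine function that restricts to $P/Q$ is

$$\ell_P(h,\zeta)=P_0h+\operatorname{Re}\sum_rP_r\zeta_r.$$

So $x\mapsto(h,\zeta)$ is an affine isomorphism onto the hyperplane $\mathcal H=\{\ell_Q=1\}$. It takes $\Gamma$ to the simple closed curve $\gamma(t)/Q(t)$. Since $Q=1+O(\varepsilon)$, we may use $\zeta$ as the coordinate on $\mathcal H$. As affine functions of $\zeta$,

$$h=1+O(\varepsilon),\qquad x_{jl}=1+\varepsilon m\operatorname{Re}\big((e^{-\mathrm i\theta_j}-e^{-\mathrm i\theta_l})\zeta_1\big)+O(\varepsilon^2) \tag{13}$$

where the estimates refer to the coefficients.

The quadratic form $\frac12pqm^2\sum_{j\ne l}\big(\operatorname{Re}((e^{-\mathrm i\theta_j}-e^{-\mathrm i\theta_l})\zeta_1)\big)^2$ is nonzero and invariant under rotation of $\zeta_1$ by $2\pi/J$. It therefore equals $\kappa|\zeta_1|^2$ for some $\kappa>0$. Put

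$$\Lambda=\sum_{j\ne l}\big(1+q(x_{jl}-1)\big),\qquad U=\varepsilon^{-2}\big(\|x\|_q^q-\Lambda\big)+\kappa|\zeta_1|^2.$$

By (13) and Taylor's formula, $U\to0$ in $C^2$ on bounded sets of $\zeta$. Also $|U|\le C(1+\|\zeta\|^2)$ everywhere, because $\big||1+s|^q-1-qs\big|\le Cs^2$ for all real $s$.

*Step 2:* We find a small cubic tangent to $U$. By Lemma 4, some polynomial of degree at most three is tangent to $U$ along $\Gamma$. Extend it from $\mathcal H$ to a homogeneous cubic form on $\mathbb R\times\mathbb C^k$. On $\Gamma$, its value and its derivatives along $\mathcal H$ are $o(1)$. By Euler's identity its full gradient is $o(1)$ on $\Gamma$, and by homogeneity also on $\gamma$.

The linear map that sends a cubic form to its gradient along $\gamma$ has a finite-dimensional domain and does not depend on $\varepsilon$. It thus has a bounded right inverse on its image. Hence some cubic form with coefficients $o(1)$ has the same gradient along $\gamma$, and by Euler's identity the same values. Let $\Pi$ be its restriction to $\mathcal H$, and put $E=U-\Pi$.

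Then $E$ and $\nabla E$ vanish on $\Gamma$. Moreover, $E\to0$ in $C^2$ on bounded sets, and $|E|\le C(1+\|\zeta\|^3)$.

*Step 3:* Choose the weights by Lemma 5, and define

$$f=-\Lambda+\varepsilon^2\big(\kappa|\zeta_1|^2+W(h,\zeta)-\Pi\big).$$

The expression in parentheses differs from $\kappa|\zeta_1|^2+W(1,\zeta)$ by a polynomial of degree at most four with coefficients $o(1)$. The Hessian of this difference has norm at most $o(1)(1+\|\zeta\|^2)$. By (12), $f$ is a strongly convex quartic for small $\varepsilon$. Furthermore,

$$f+\|x\|_q^q=\varepsilon^2(W+E).$$

We have $W\ge\beta_k(\|\zeta\|^2-kh^2)^2$, while $E$ grows at most cubically. So there is a fixed ball containing $\Gamma$ outside which $W+E>0$ for all small $\varepsilon$.

Inside the ball, $h$ is close to $1$. With $\hat\zeta=\zeta/h$, the quantities $\big||\hat\zeta_1|-1\big|$ and $|\hat\zeta_r-\hat\zeta_1\hat\zeta_{r-1}|$ are at most $C\sqrt W$. By induction on $r$, the point $(1,\hat\zeta)$ lies within $C\sqrt W$ of $\gamma$. Radial projection onto $\mathcal H$ is uniformly Lipschitz there, so $W\ge c_1\operatorname{dist}(\zeta,\Gamma)^2$ with $c_1>0$. On the other hand, Taylor's formula gives $|E|\le o(1)\operatorname{dist}(\zeta,\Gamma)^2$ in the ball.

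Thus, for small $\varepsilon$, we have $W+E\ge0$ everywhere, with equality exactly on $\Gamma$. ∎

No convex polynomial has degree three. Theorems 1, 2, and 5 therefore give a complete classification.

*Corollary 2:* Fix $q\in(0,1)$ and an integer $d\ge1$. The following statements are equivalent.

1) For every $N$, $\lambda$, and convex polynomial $f$ of degree at most $d$, the function $f+\lambda\|x\|_q^q$ has finitely many stationary points.

2) Every such function has finitely many global minimizers.

3) Either $d\le3$ or $q$ is irrational.

## V. Convergence Analysis

Convergence proofs based on the KL inequality allow errors that are summable or dominated by the step length [4], [17]. Finiteness of $\Upsilon$ removes any requirement on the rate at which the errors vanish.

*Theorem 6:* Let $0<q<1$, $0<\mu<\|A\|^{-2}$, and $e^{(j)}\to0$. Every bounded sequence satisfying

$$x^{(j+1)}=H_{\lambda\mu,q}\big(B_\mu(x^{(j)})+e^{(j)}\big) \tag{14}$$

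converges to a stationary point of (1).

*Proof:* We use a level-crossing argument familiar from stochastic approximation (see [18]). Put $\Delta_j=x^{(j+1)}-x^{(j)}$ and $F_j=C_\lambda(x^{(j)})$. Comparing $x^{(j+1)}$ with $x^{(j)}$ in the minimization that defines (14) gives

$$F_{j+1}-F_j\le-(\mu^{-1}-\|A\|^2)\|\Delta_j\|^2+2\mu^{-1}\langle\Delta_j,e^{(j)}\rangle\le-c_1\|\Delta_j\|^2+c_2\|e^{(j)}\|^2 \tag{15}$$

with constants $c_1,c_2>0$. If $x^{(j)}\to x^*$ and $\Delta_j\to0$ along a subsequence, then $x^*\in\Upsilon$. This follows by passing to the limit in the first-order condition of that minimization, for the components in $\operatorname{supp}(x^*)$.

Suppose that the bounded sequence $F_j$ does not converge. By Corollary 1, there is a level $Y\notin C_\lambda(\Upsilon)$ strictly between its lower and upper limits. Then $F_j\le Y<F_{j+1}$ for infinitely many $j$, and (15) forces $\Delta_j\to0$ along these indices. A limit point of the corresponding $x^{(j)}$ is stationary and has value $Y$, a contradiction.

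So $F_j$ converges, and (15) gives $\Delta_j\to0$. The limit points of the sequence then form a connected subset of the finite set $\Upsilon$, which must be a single point. ∎

*Remark 1:* Theorem 6 fails for the loss of Theorem 5, with $\lambda=1$ and $B_\mu(x)=x-\frac\mu2\nabla f(x)$. For small $\mu$, every point $x(t)$ of $\Gamma$ is fixed by $H_{\mu,q}\circ B_\mu$. The sequence $x^{(j)}=x(\log j)$ then satisfies (14) with $e^{(j)}=B_\mu(x^{(j+1)})-B_\mu(x^{(j)})=O(1/j)$, and it circles $\Gamma$ forever. This objective is semialgebraic and so satisfies the KL inequality. Hence that inequality alone cannot yield Theorem 6.

## VI. Conclusion

We have asked when the stationary points of $L_q$ regularization can form a continuum, and obtained the following results.

1) With the penalty $\|x\|_q^q$ and the least squares, logistic, or Poisson loss, they never do. This proves the finiteness asserted in [1], and extends the finiteness of local minimizers [6], [7] to all stationary points.

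2) Among convex polynomial losses of degree at most $d$, a continuum is possible exactly when $q$ is rational and $d\ge4$.

3) The maximal number of stationary points of $L_{1/2}$ regularization grows exponentially in $N$, with a base in $(3,7]$.

4) Bounded runs of the *half* algorithm converge under arbitrary vanishing errors.

We have not determined the exact base in 3). Nor have we settled whether an indefinite quadratic loss can produce a continuum of stationary points when $q$ is rational.

## Appendix
## Proof of Lemma 5

We construct functions $\Phi_r$ on $\mathbb C^r$, $r=1,\dots,k$, with $\nabla^2\Phi_r\succeq c_r(1+\|\zeta\|^2)I$ and $c_r>0$. We use the elementary bound $\nabla^2(\|\zeta\|^2-r)^2\succeq4(\|\zeta\|^2-r)I$. It shows that

$$\Phi_1=\kappa|\zeta_1|^2+\tfrac\kappa4(|\zeta_1|^2-1)^2$$

has the required property with $c_1=\kappa$.

For $r\ge2$, write $\xi=(\zeta_1,\dots,\zeta_{r-1})$, $\eta=\zeta_r$, and $g(\xi)=\zeta_1\zeta_{r-1}$. For $\delta>0$, put

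$$\Phi_r=\Phi_{r-1}(\xi)+\delta|\eta-g(\xi)|^2+\delta^{3/2}\big(\|\xi\|^2+|\eta|^2-r\big)^2.$$

Since $g$ is a quadratic form, the second derivative of $|\eta-g(\xi)|^2$ in a direction $(a,b)\in\mathbb C^{r-1}\times\mathbb C$ is

$$2|b-g'(\xi)a|^2-4\operatorname{Re}\big(\overline{(\eta-g(\xi))}\,g(a)\big)\ge|b|^2-C\big(\|\xi\|^2+|\eta|\big)\|a\|^2$$

for an absolute constant $C$. Also $C\delta|\eta|\le\delta^{3/2}|\eta|^2+C^2\delta^{1/2}$. The second derivative of $\Phi_r$ in this direction is therefore at least

$$\begin{aligned}&\big[c_{r-1}(1+\|\xi\|^2)-C\delta\|\xi\|^2-C^2\delta^{1/2}-4r\delta^{3/2}\big]\|a\|^2+\big(\delta-4r\delta^{3/2}\big)|b|^2\\&\qquad+3\delta^{3/2}\big(\|\xi\|^2+|\eta|^2\big)\big(\|a\|^2+|b|^2\big).\end{aligned}$$

For small $\delta$, the two coefficients in the first line are at least $\delta^{3/2}$ for all $\xi$. So we may take $c_r=\beta_r=\delta^{3/2}$ and $\delta_r=\delta$. With $\beta_1=\kappa/4$, we obtain $\Phi_k=\kappa|\zeta_1|^2+W(1,\zeta)$, which proves (12). ∎

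## References

[1] Z. Xu, X. Chang, F. Xu, and H. Zhang, "$L_{1/2}$ regularization: A thresholding representation theory and a fast solver," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, no. 7, pp. 1013–1027, 2012.

[2] R. Chartrand, "Exact reconstruction of sparse signals via nonconvex minimization," *IEEE Signal Process. Lett.*, vol. 14, no. 10, pp. 707–710, 2007.

[3] D. Krishnan and R. Fergus, "Fast image deconvolution using hyper-Laplacian priors," in *Advances in Neural Information Processing Systems*, 2009.

[4] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[5] J. Zeng, S. Lin, Y. Wang, and Z. Xu, "$L_{1/2}$ regularization: Convergence of iterative half thresholding algorithm," *IEEE Trans. Signal Process.*, vol. 62, no. 9, pp. 2317–2329, 2014.

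[6] X. Chen, F. Xu, and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, vol. 32, no. 5, pp. 2832–2852, 2010.

[7] Y. Hu, C. Li, K. Meng, and X. Yang, "Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems," *J. Global Optim.*, vol. 79, pp. 853–883, 2021.

[8] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," arXiv:1504.02923, 2015.

[9] M. Nikolova, "Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer," *SIAM J. Imaging Sci.*, vol. 6, no. 2, pp. 904–937, 2013.

[10] A. Enciso and D. Peralta-Salas, "The finiteness conjecture for equilibria of electric fields generated by point charges of one sign," arXiv:2609.03965, 2026.

[11] H. Wang, "On finite Gaussian mixtures: Finiteness of the number of modes and an application to NPMLE," arXiv:2608.16675, 2026.

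[12] C. Améndola and J. I. Rodriguez, "A ridgeline correspondence criterion: The number of modes of a Gaussian mixture is finite," arXiv:2608.28558, 2026.

[13] A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities," arXiv:2608.30334, 2026.

[14] J. Ax, "On Schanuel's conjectures," *Ann. Math.*, vol. 93, no. 2, pp. 252–268, 1971.

[15] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, pp. 19–56, 1994.

[16] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific J. Math.*, vol. 65, no. 2, pp. 485–492, 1976.

[17] P. Frankel, G. Garrigos, and J. Peypouquet, "Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates," *J. Optim. Theory Appl.*, vol. 165, pp. 874–900, 2015.

[18] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII* (Lecture Notes in Mathematics, vol. 1709). Berlin, Germany: Springer, 1999, pp. 1–68.
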